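\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\Iln}{I_{\mathrm{ln}}}
\newcommand{\IB}{I_{\mathrm{B}}}
\newcommand{\oSI}{\widetilde{SI}}

\title{On left monotonic unique information\\ for arbitrarily many sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study measures $SI$ of the information that finite random variables $X_1,\dots,X_k$ share about a target~$S$. We assume that $SI$ is defined for all~$k$, satisfies the Williams--Beer axioms and is superadditive on independent systems, and that the unique information $I(S;X_i)-SI$ is left monotonic, i.e., does not increase when $S$ is replaced by a function of~$S$. We show that every such measure is at most a constant multiple of the less noisy redundancy, which itself has these properties. The constant depends only on the distribution of~$S$. In particular, $SI$ vanishes unless the sources have a common garbling that is informative about~$S$. It follows that no such measure is continuous and that no nonnegative bivariate decomposition extends to such a measure, even if negative terms are allowed for more than two sources.
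\end{abstract}

\section{Introduction}

Let $S$ be a target variable and let $X_1,\dots,X_k$ be source variables, with finite alphabets $\Scal,\Xcal_1,\dots,\Xcal_k$. Williams and Beer~\cite{WB} asked for a function $SI(S;X_1,\dots,X_k)$ that measures the information about $S$ present in every one of the sources. For $k=2$, such a function splits the mutual information into a shared part, two unique parts and a complementary part:
\begin{align}
I(S;X_1X_2)&=SI+UI_1+UI_2+CI,\label{eq:dec}\\
I(S;X_i)&=SI+UI_i.\label{eq:UI}
\end{align}
Following~\cite{Kol}, we use \eqref{eq:UI} to define the \emph{unique information} $UI_i$ for every~$k$. It is the part of the information in $X_i$ that is not shared by all sources.

Rauh, Banerjee, Olbrich, Jost and Bertschinger~\cite{Ext} examined how these quantities should respond to a coarse-graining of the target. They made $SI$ monotonic in the target by maximizing over functions of~$S$, and they found that this monotonicity conflicts with the Blackwell order. They also bounded $SI$ under the assumption that both $SI$ and $UI_i$ are monotonic. Here we keep only the second of the two requirements:
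\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(LMU)}] $UI_i(S;X_1,\dots,X_k)\ge UI_i(f(S);X_1,\dots,X_k)$ for all $i$ and all functions $f$.

\hfill\emph{(left monotonicity of unique information)}
\end{itemize}

For two sources, this requirement causes no difficulty. The measure $\oSI$ of~\cite{BROJA} gives a nonnegative decomposition, satisfies \textbf{(LMU)}~\cite{Rec}, and is continuous and additive on independent systems~\cite{Cont}. It has no extension to three sources in which all terms of the Williams--Beer lattice are nonnegative~\cite{Rec}. One may still hope to extend $\oSI$, or some similar measure, by accepting negative terms and retaining the other properties. There are indeed measures for all $k$ that satisfy \textbf{(LMU)}: those based on the common random variable~\cite{Gri}, on the Blackwell order~\cite{Kol} and on the less noisy order~\cite{GF}. However, they represent shared information by an actual random variable, and they vanish in many cases where $\oSI$ is large.

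We show that this behaviour is forced. Call $SI$ \emph{admissible} if, for all~$k$, it satisfies the Williams--Beer axioms and \textbf{(LMU)} and is superadditive on independent systems. Define the \emph{common maximal correlation} $\rho\ge0$ by
\begin{equation}\label{eq:rho}
\rho^2:=\max\Big\{\E\,\ell(S)^2\;:\;\ell(S)=\E[f_i(X_i)|S],\ \ \E f_i(X_i)=0,\ \ \E f_i(X_i)^2\le1\ \text{ for all }i\Big\}.
\end{equation}
For $k=1$, this is the usual maximal correlation. Our main result, Theorem~\ref{thm:main}, implies that every admissible measure satisfies
\begin{equation}\label{eq:intro}
SI(S;X_1,\dots,X_k)\;\le\;|\Scal|\,\rho^2\;\le\;\frac{2|\Scal|}{\min_sP_S(s)}\,\Iln(S;X_1,\dots,X_k),
\end{equation}
where $\Iln$ is the less noisy redundancy of~\cite{GF}. Since $\Iln$ is admissible, this determines the largest admissible value up to a factor that depends neither on the sources nor on their number.

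Thus, for admissible measures, monotonicity in the target leads back to the Blackwell order: information can be shared only if the sources have an informative common garbling. For two sources and $|\Scal|\ge|\Xcal_1|+|\Xcal_2|-1$, almost no distribution has one (Corollary~\ref{cor:zero}). No admissible measure is continuous, satisfies the identity axiom, or has $CI\ge0$ (Corollary~\ref{cor:nogo}).

The incompatibility results of~\cite{Rec,Mat,Gut} assume a nonnegative lattice decomposition or an exact chain rule; see~\cite{Lia} for a survey. We assume neither. The discontinuity of particular measures was shown in~\cite{Cont}, whereas \eqref{eq:intro} concerns all admissible measures. Our proof uses the axioms for an unbounded number of sources, even when the conclusion is about two.

Section~\ref{sec:prop} states the axioms. In Section~\ref{sec:chain}, we express the largest admissible value as the cost of revealing many copies of the target step by step. Section~\ref{sec:curv} contains the main construction, a cheap way of revealing them that uses Hadamard matrices. The theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} gives examples.

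\section{Properties of Measures of Shared Information}\label{sec:prop}

Logarithms are natural. We take $\Scal$ to be the support of $P:=P_S$. We write $\Delta$ for the simplex of distributions on $\Scal$ and $\Delta^\circ$ for its interior. The channel from $S$ to $X_i$ is a stochastic matrix~$W_i$, and $I_i(p)$ is its mutual information for the input distribution $p\in\Delta$.

\subsection{The Williams--Beer Axioms}

A measure $SI$ is a function of the joint distribution of its arguments. The axioms of~\cite{WB} are:
\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(S)}] $SI(S;X_1,\dots,X_k)$ does not depend on the order of the sources.\hfill\emph{(Symmetry)}
\item[\textbf{(SR)}] $SI(S;X_1)=I(S;X_1)$.\hfill\emph{(Self-redundancy)}
\item[\textbf{(M)}] $SI(S;X_1,\dots,X_k)\le SI(S;X_1,\dots,X_{k-1})$, with equality if one of $X_1,\dots,X_{k-1}$ is a function of~$X_k$.\hfill\emph{(Monotonicity)}
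\end{itemize}
They imply that $0\le SI\le I(S;X_i)$, that repeating a source has no effect, and that $SI$ does not increase when a source is replaced by a function of it.

\subsection{Superadditivity and the Identity Axiom}

The remaining condition in the definition of admissibility is:
\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(SA)}] If $(S,X_1,\dots,X_k)$ is independent of $(S',X_1',\dots,X_k')$, then

$SI(SS';X_1X_1',\dots,X_kX_k')\ge SI(S;X_1,\dots,X_k)+SI(S';X_1',\dots,X_k')$.\hfill\emph{(Superadditivity)}
\end{itemize}
This is the weak half of additivity. It holds for all the bivariate measures compared in~\cite{Cont}. For every~$k$, it holds for $\min_iI(S;X_i)$ and for the measure $I_{\min}=\sum_sP(s)\min_iD(P_{X_i|s}\|P_{X_i})$ of~\cite{WB}.

We do not assume the \emph{identity axiom} of~\cite{HSP}, which requires $SI(S;X_1,X_2)=I(X_1;X_2)$ for the target $S=\textsc{Copy}(X_1,X_2):=(X_1,X_2)$.

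\subsection{The Blackwell Order and the Less Noisy Order}

A channel $S\to Q$ is a \emph{garbling} of $W_i$ if it is the composition of $W_i$ with another channel~\cite{Bla}. The Blackwell redundancy $\IB$ of~\cite{Kol} is the supremum of $I(S;Q)$ over the common garblings of $W_1,\dots,W_k$.

The channel $W_i$ is \emph{less noisy} than $S\to Q$ if $I(U;X_i)\ge I(U;Q)$ for every joint distribution of a variable $U$ and the channel input~\cite{KM}. Equivalently, $I_i-I_Q$ is concave on~$\Delta$, where $I_Q(p)$ is the mutual information of $S\to Q$~\cite{vD}. The less noisy redundancy $\Iln$ is the supremum of $I(S;Q)$ over the channels $S\to Q$ for which this holds for all~$i$. Call these channels \emph{feasible}. Common garblings are feasible, so $\IB\le\Iln$.

\begin{lemma}\label{lem:ln}
$\Iln$ is admissible.
\end{lemma}
\begin{proof}
The Williams--Beer axioms follow from the definition and the transitivity of the order~\cite{GF}. If $Q$ and $Q'$ are feasible for two independent systems, then their product is feasible for the joint system, because
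\[
I(U;X_iX_i')\ge I(U;X_i)+I(U;Q'|X_i)=I(U;Q')+I(U;X_i|Q')\ge I(U;QQ').
\]
This gives \textbf{(SA)}. If $Q$ is feasible for $S$, then the induced channel $f(S)\to Q$ is feasible for $f(S)$. Moreover, $I(S;X_i|f(S))\ge I(S;Q|f(S))$, and so $I(S;X_i)-I(S;Q)\ge I(f(S);X_i)-I(f(S);Q)$. Taking the infimum over $Q$ gives \textbf{(LMU)}.
\end{proof}

\section{Chained Shared Information}\label{sec:chain}

Property \textbf{(LMU)} can be written as
\begin{equation}\label{eq:step}
SI(S;X_1,\dots,X_k)\le SI(f(S);X_1,\dots,X_k)+\min_iI(S;X_i|f(S)).
\end{equation}
The argument for left monotonic decompositions in~\cite{Ext} uses one such step. We iterate it. A \emph{chain} for $S$ is a sequence $T_1,\dots,T_r$ of finite random variables that determines $S$ and is independent of the sources given~$S$. Define
\begin{equation}\label{eq:C}
C(S;X_1,\dots,X_k):=\inf_{\text{chains}}\ \sum_{j=1}^r\min_iI(T_j;X_i|T_{<j}).
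\end{equation}
We call the sum the \emph{cost} of the chain. A similar quantity, built from deterministic features of the target, was proposed by Magri~\cite{Mag}. The construction has the following properties:
\begin{enumerate}
\item $C$ satisfies the Williams--Beer axioms, by the chain rule and data processing.
\item $C$ satisfies \textbf{(LMU)}. Indeed, generate a chain for $f(S)$ from $f(S)$ alone and append~$S$. The last step costs $\min_iI(S;X_i|f(S))$.
\item $C$ satisfies the identity axiom. Each step costs at least $I(X_1;X_2|T_{<j})-I(X_1;X_2|T_{\le j})$, and the chain $X_1,X_2$ costs $I(X_1;X_2)$.
\end{enumerate}

When the channels are fixed and the target has distribution $p\in\Delta$, we write $C(p)$. The second part of the next lemma is an argument familiar from interactive source coding~\cite{MI}.

\begin{lemma}\label{lem:C}
\begin{enumerate}
\item Every admissible measure satisfies $SI\le C$.
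\item For each $i$, the function $I_i-C$ is concave on $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) We omit the sources from the notation. Any chain can be realized as a function of $(S,U)$, where $U$ is finite and independent of $(S,X_1,\dots,X_k)$. Applying \textbf{(SA)} to the target $U$ with constant sources gives $SI(S)\le SI(SU)$. Since $I(SU;X_1|T_{\le r})=0$, Inequality~\eqref{eq:step} gives $SI(SU)\le SI(T_{\le r})$. It also gives $SI(T_{\le j})\le SI(T_{<j})+\min_iI(T_j;X_i|T_{<j})$. Finally, $SI$ vanishes for a constant target.

2) Let $p=\sum_a\mu_ap_a$, and let $A$ be a variable with distribution $\mu$ and $P_{S|A=a}=p_a$. Start a chain with~$A$. Then, for each $a$ in turn, append a chain for $p_a$ on the event $A=a$, with constant entries outside this event. This shows $C(p)\le I(A;X_i)+\sum_a\mu_aC(p_a)$. Now use $I(A;X_i)=I_i(p)-\sum_a\mu_aI_i(p_a)$.
\end{proof}

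By Jensen's inequality, 2) implies
\begin{equation}\label{eq:reveal}
\E\,C(P_{S|T})\le I(T';X_i|T)+\E\,C(P_{S|TT'})
\end{equation}
whenever $(T,T')$ is independent of $X_i$ given $S$. Here $T$ and $T'$ need not be finite. We refer to an application of \eqref{eq:reveal} as \emph{revealing $T'$ and charging it to $X_i$}.

Next, take $n$ independent copies $(S_t,X_{1,t},\dots,X_{k,t})$ of the system. For each word $w\in\{1,\dots,k\}^n$, form the \emph{hybrid source}
\[
Z_w:=(X_{w_1,1},\dots,X_{w_n,n}).
\]
The use of all such mixed products is reminiscent of the argument of Pusey, Barrett and Rudolph~\cite{PBR}. Let $C_n$ denote the function \eqref{eq:C} for the $k^n$ channels $W_{w_1}\otimes\dots\otimes W_{w_n}$. It is defined on all distributions on~$\Scal^n$ and is invariant under permutations of the coordinates. Concatenating chains shows $C_{n+n'}(q\otimes q')\le C_n(q)+C_{n'}(q')$. Hence the limit
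\begin{equation}\label{eq:g}
g(p):=\lim_{n\to\infty}\frac1nC_n(p^{\otimes n})
\end{equation}
exists, and $0\le g\le I_i$ for all~$i$.

\begin{proposition}\label{prop:g}
The maximum of $SI(S;X_1,\dots,X_k)$ over all admissible measures equals $g(P)$.
\end{proposition}
\begin{proof}
In each coordinate $t$, the family $(Z_w)_w$ lists all $k$ sources, with repetitions. By \textbf{(SA)} and Lemma~\ref{lem:C},
\[
n\,SI(S;X_1,\dots,X_k)\le SI\big(S^n;(Z_w)_w\big)\le C_n(P^{\otimes n}).
\]
Thus $SI\le g(P)$. The appendix shows that the bound is attained; this fact is not needed for the results below.
\end{proof}

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item For each $i$, the function $I_i-g$ is concave. In particular, $g$ is continuous on $\Delta^\circ$.
\item If $\Kcal\subset\Delta^\circ$ is compact, then $C_n(q_1\otimes\dots\otimes q_n)\le\sum_tg(q_t)+o(n)$, uniformly in $q_1,\dots,q_n\in\Kcal$.
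\end{enumerate}
\end{lemma}
\begin{proof}
If all $q_t$ lie in a fixed finite subset of $\Delta$, then the bound in 2) follows from subadditivity and \eqref{eq:g} by grouping equal factors.

1) Let $p=\sum_a\mu_ap_a$, and let $A$ be as in the proof of Lemma~\ref{lem:C}. Reveal $A$ in every coordinate and charge it to $Z_{i\cdots i}$. By the preceding remark, $g(p)\le I(A;X_i)+\sum_a\mu_ag(p_a)$.

2) Fix $0<\kappa<1$. By 1) and compactness, there is a finite set $F$ such that every $q\in\Kcal$ can be written as $(1-\kappa)q'+\kappa q''$ with $q'\in F$, $q''\in\Delta$ and $g(q')\le g(q)+\kappa$. In each coordinate, reveal which of the two components was used, and in the second case also reveal~$S_t$. This costs at most $n(h(\kappa)+\kappa\log|\Scal|)$, where $h$ is the binary entropy. The posterior is a product of point masses and elements of~$F$. Its value of $C_n$ is therefore at most $\sum_t(g(q_t)+\kappa)+o(n)$. As $\kappa$ is arbitrary, the claim follows.
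\end{proof}

\section{The Cost of Revealing a Direction}\label{sec:curv}

Let $V$ be the space of vectors in $\mathbb{R}^{\Scal}$ whose entries sum to zero. For $p\in\Delta^\circ$ and $v\in V$, put
\[
|v|_{i,p}^2:=\sum_x\frac{(vW_i)(x)^2}{(pW_i)(x)}=-\frac{d^2}{d\tau^2}I_i(p+\tau v)\Big|_{\tau=0},
\]
where outputs of probability zero are omitted. This is the Fisher information of $X_i$ in the direction~$v$. By Lemma~\ref{lem:g}, the concavity of $g$ in this direction is at most $\min_i|v|_{i,p}^2$. We show that the minimum can be replaced by the seminorm
\begin{equation}\label{eq:norm}
\|v\|_p:=\inf\Big\{\sum_i|v_i|_{i,p}\;:\;v=v_1+\dots+v_k,\ v_i\in V\Big\}.
\end{equation}
The difference matters: $\|v\|_p$ vanishes if each $v_i$ is invisible to~$X_i$, even when every source sees their sum. Note that
\begin{equation}\label{eq:compare}
\|v\|_{p'}^2\le\|v\|_p^2/c\qquad\text{if }p'\ge cp\text{ entrywise, where }c>0.
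\end{equation}
In particular, $\|v\|_p$ is continuous in $p\in\Delta^\circ$.

\begin{lemma}\label{lem:key}
Let $p\in\Delta^\circ$ and $v=v_1+\dots+v_k$ with $v_i\in V$. Let $\pi_1,\dots,\pi_k$ be positive dyadic rationals with sum one. For $\lambda>0$, put $\psi(a):=\max\{-\lambda,\min\{a,\lambda\}\}$ and $b:=\lambda\max_s\sum_i|v_i(s)|/p(s)$. If $\varepsilon>0$ and $\varepsilon b<1$, then
\begin{equation}\label{eq:key}
g(p)\le\E\,g\big(p+\varepsilon\psi(G)v\big)+\frac{\varepsilon^2}{2(1-\varepsilon b)}\sum_i\frac{|v_i|^2_{i,p}}{\pi_i},
\end{equation}
where $G$ is a standard normal variable.
\end{lemma}

Here is the idea for $k=2$. To move along $v_1+v_2$, the coefficients of $v_1$ and $v_2$ must agree. To charge the two parts to different sources, the coefficients must be driven by different random variables. Split $m$ independent Gaussians into two halves. The sum over the first half equals the total minus the sum over the second half. Thus both demands can nearly be met with the help of a noisy copy of the total. The information leaked by this copy is bounded independently of~$m$, and the same copy serves $m-1$ orthogonal splittings, one for each coordinate.

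\begin{proof}
The set $\Kcal:=\{p+\varepsilon\sum_ia_iv_i:|a_i|\le\lambda\}$ is compact, and its elements are distributions that dominate $(1-\varepsilon b)p$. Taylor's formula gives, for $q,q'\in\Kcal$,
\begin{equation}\label{eq:KL}
D(qW_i\|q'W_i)\le\frac{|q-q'|^2_{i,p}}{2(1-\varepsilon b)},\qquad
D(q\|q')\le\sum_s\frac{(q(s)-q'(s))^2}{2(1-\varepsilon b)p(s)}.
\end{equation}
The construction has two parameters: a power of two~$m$ and a noise level $\eta>0$. The constants in $O(\cdot)$ depend on neither.

\emph{The hybrids.} Choose $d\ge1$ and a map $\iota:\{\pm1\}^d\to\{1,\dots,k\}$ with $|\iota^{-1}(i)|=2^d\pi_i$. Let $\Had$ be a Hadamard matrix with indices $0,\dots,m-1$ whose row $0$ consists of ones. Put
\[
J:=\{0,\dots,m-1\}^d,\qquad\Tcal:=\{1,\dots,m-1\}^d,\qquad\Ucal:=J\setminus\Tcal,
\]
and let $M:=|J|$ and $n:=|\Tcal|$. Then $|\Ucal|/n\to0$ as $m\to\infty$. The functions $h_u(j):=\prod_r\Had(u_r,j_r)$, for $u\in J$, are orthogonal on~$J$.

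We index the $n$ coordinates by $t\in\Tcal$. For $j\in J$, let $Z_j$ be the hybrid that uses in coordinate $t$ the source
\[
w(t,j):=\iota\big(\Had(t_1,j_1),\dots,\Had(t_d,j_d)\big).
\]
The nonzero rows of $\Had$ are balanced, so for each $t$ there are exactly $\pi_iM$ indices $j$ with $w(t,j)=i$.

For $\sigma\in\{\pm1\}^d$, the product $\prod_r(\Had(t_r,j_r)+\sigma_r)$ equals $2^dh_t(j)$ if $\Had(t_r,j_r)=\sigma_r$ for all $r$, and it vanishes otherwise. Expanding it and averaging over $\sigma\in\iota^{-1}(i)$ gives
\begin{equation}\label{eq:had}
\frac{\mathbf 1[w(t,j)=i]}{\pi_i}\,h_t(j)=h_t(j)+\sum_{u\in\Ucal}c_{itu}\,h_u(j).
\end{equation}
Here $|c_{itu}|\le1$, and for given $i,t$ fewer than $2^d$ of the coefficients are nonzero.

\emph{The target.} Take independent variables $N_j$ $(j\in J)$, $\xi_u$ $(u\in\Ucal)$ and $\theta_t$ $(t\in\Tcal)$. The $N_j$ are standard normal, the $\xi_u$ are centered normal with variance $\eta^2$, and the $\theta_t$ are uniform signs. The variables $\hat N_u:=M^{-1/2}\sum_jh_u(j)N_j$, for $u\in J$, are again independent and standard normal. For $u\in\Ucal$, let $Y_u:=\hat N_u+\xi_u$. Define
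\begin{equation}\label{eq:alpha1}
\alpha_{it}:=\frac1{\pi_i\sqrt M}\sum_{j:\,w(t,j)=i}h_t(j)N_j-\sum_{u\in\Ucal}c_{itu}Y_u .
\end{equation}
By \eqref{eq:had},
\begin{equation}\label{eq:alpha2}
\alpha_{it}=\hat N_t-\zeta_{it},\qquad\text{where }\zeta_{it}:=\sum_uc_{itu}\xi_u\text{ and }\E\zeta_{it}^2\le2^d\eta^2.
\end{equation}
Given $(\theta,N,\xi)$, draw the $S_t$ independently from the distributions
\[
q_t:=p+\varepsilon\theta_t\sum_i\psi(\alpha_{it})v_i\in\Kcal .
\]
Averaging over the signs shows that $S^n=(S_t)_t$ has distribution exactly $p^{\otimes n}$. The hybrids are generated from $S^n$ by their channels. We now bound $C_n(p^{\otimes n})$ by revealing first $\theta$, then the $N_j$ one at a time, and finally~$\xi$.

\emph{Revealing $\theta$.} The cost is at most $I(\theta,\xi;S^n)$. By \eqref{eq:alpha2}, the $S_t$ are independent given $(\theta,\xi)$. Their distributions are $p+\varepsilon\theta_t\sum_i\bar\psi(\zeta_{it})v_i$, where $\bar\psi(z):=\E\psi(G-z)$. Since $|\bar\psi(z)|\le|z|$, the cost is $O(n\eta^2)$ by~\eqref{eq:KL}.

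\emph{Revealing $N_j$.} Fix any order on $J$ and charge $N_j$ to~$Z_j$. Let $N_{-j}$ denote all components of $N$ other than~$N_j$. The cost of the step is at most
\[
I(N_j;Z_j,Y,\theta,N_{-j})=I(N_j;Y|N_{-j})+I(N_j;Z_j|Y,\theta,N_{-j}).
\]
The first term is that of a Gaussian channel:
\[
I(N_j;Y|N_{-j})=\frac12\log\Big(1+\frac{|\Ucal|}{M\eta^2}\Big)\le\frac{|\Ucal|}{2M\eta^2}.
\]
For the second term, let $q_t^j\in\Kcal$ be computed like $q_t$, but with $N_j$ replaced by $0$ in \eqref{eq:alpha1} and with $Y$ unchanged. It is a function of $(Y,\theta,N_{-j})$. The replacement affects only the coefficient $\alpha_{it}$ with $i=w(t,j)$. Hence $q_t-q_t^j=\varepsilon av_i$ with $|a|\le|N_j|/(\pi_i\sqrt M)$, and this $i$ is exactly the source that $Z_j$ uses in coordinate~$t$.

Given $(Y,\theta,N)$, the hybrid $Z_j$ has distribution $\bigotimes_tq_tW_{w(t,j)}$. Conditional mutual information is bounded by the expected divergence from any reference distribution that depends only on the conditioning variables. Therefore, by \eqref{eq:KL},
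\[
I(N_j;Z_j|Y,\theta,N_{-j})\le\sum_t\E\,D\big(q_tW_{w(t,j)}\big\|q_t^jW_{w(t,j)}\big)
\le\frac{\varepsilon^2}{2(1-\varepsilon b)}\sum_t\sum_i\mathbf 1[w(t,j)=i]\,\frac{|v_i|^2_{i,p}}{\pi_i^2M}.
\]
Summing over $j$, the $M$ steps together cost at most
\[
\frac{|\Ucal|}{2\eta^2}+\frac{n\,\varepsilon^2}{2(1-\varepsilon b)}\sum_i\frac{|v_i|^2_{i,p}}{\pi_i}.
\]

\emph{Revealing $\xi$.} The distribution $q_t^*:=p+\varepsilon\theta_t\psi(\hat N_t)v\in\Kcal$ is a function of $(\theta,N)$. By \eqref{eq:alpha2}, its mean squared distance from $q_t$ is $O(\eta^2)$. The cost is thus at most
\[
I(\xi;S^n|\theta,N)\le\sum_t\E\,D(q_t\|q_t^*)=O(n\eta^2).
\]

\emph{Conclusion.} The final posterior is $\bigotimes_tq_t$. By \eqref{eq:reveal} and Lemma~\ref{lem:g},
\[
\frac{C_n(p^{\otimes n})}n\le\frac1n\sum_t\E\,g(q_t)+\frac{\varepsilon^2}{2(1-\varepsilon b)}\sum_i\frac{|v_i|^2_{i,p}}{\pi_i}+O(\eta^2)+\frac{|\Ucal|}{2n\eta^2}+o(1)
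\]
as $m\to\infty$. Since $g$ is uniformly continuous on $\Kcal$, the difference $\E g(q_t)-\E g(q_t^*)$ tends to zero with~$\eta$, uniformly in $m$ and~$t$. Moreover, $q_t^*$ is distributed like $p+\varepsilon\psi(G)v$. Letting first $m\to\infty$ and then $\eta\to0$ proves~\eqref{eq:key}.
\end{proof}

\begin{proposition}\label{prop:convex}
Let $p_\tau=p+\tau v$ lie in $\Delta^\circ$ for $\tau$ in an open interval, and let $F$ satisfy $F''(\tau)=\|v\|_{p_\tau}^2$. Then $g(p_\tau)+F(\tau)$ is convex on this interval.
\end{proposition}
\begin{proof}
Fix $\lambda,\delta>0$, let $\gamma:=\E\psi(G)^2$, and put $u(\tau):=g(p_\tau)+(F(\tau)+\delta\tau^2)/\gamma$. For $a_i\ge0$, the infimum of $\sum_ia_i^2/\pi_i$ over the weights allowed in Lemma~\ref{lem:key} is $(\sum_ia_i)^2$. Apply the lemma at $p_\tau$, let $\varepsilon\to0$, and then optimize over the $\pi_i$ and~$v_i$. Since $\E\psi(G)=0$, we obtain
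\[
\liminf_{\varepsilon\to0}\frac{\E\,u(\tau+\varepsilon\psi(G))-u(\tau)}{\varepsilon^2}\ge-\frac12\|v\|^2_{p_\tau}+\frac12F''(\tau)+\delta=\delta>0.
\]
Hence $u$ minus an affine function never has a local maximum. As $u$ is continuous, it lies below its chords, and so it is convex. Now let $\delta\to0$ and $\lambda\to\infty$, so that $\gamma\to1$.
\end{proof}

\section{Admissible Measures of Shared Information}\label{sec:main}

For $s\in\Scal$, let $\delta_s$ be the point mass at $s$, and let $P_{s,\tau}:=(1-\tau)P+\tau\delta_s$.

\begin{theorem}\label{thm:main}
Let $SI$ be admissible. For all finite random variables $S,X_1,\dots,X_k$,
\begin{equation}\label{eq:main}
SI(S;X_1,\dots,X_k)\le\sum_sP(s)\int_0^1(1-\tau)\,\|\delta_s-P\|^2_{P_{s,\tau}}\,d\tau
\le\sum_sP(s)\,\|\delta_s-P\|_P^2\le|\Scal|\,\rho^2 .
\end{equation}
Conversely, with $\beta:=\min_sP(s)$, the admissible measure $\Iln$ satisfies
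\begin{equation}\label{eq:lower}
\Iln(S;X_1,\dots,X_k)\ge\frac\beta2\,\rho^2 .
\end{equation}
\end{theorem}

Two remarks are in order. If $\|\cdot\|$ is replaced by the seminorm of the single source~$X_i$, the integral equals $D(P_{X_i|s}\|P_{X_i})$. Hence the first bound in \eqref{eq:main} is exact for $k=1$ and never exceeds $I_{\min}$. Also, if \textbf{(LMU)} is relaxed by placing a constant factor in front of the last term of~\eqref{eq:step}, then Lemma~\ref{lem:C}.1, and with it \eqref{eq:main}, holds with the same factor.

\begin{proof}
Let $F_s(\tau):=\int_0^\tau(\tau-r)\|\delta_s-P\|^2_{P_{s,r}}\,dr$. Since $P_{s,r}\ge(1-r)P$, Inequality~\eqref{eq:compare} gives $F_s(1)\le\|\delta_s-P\|_P^2$. This is the second inequality in~\eqref{eq:main}.

By Proposition~\ref{prop:convex}, $g(P_{s,\tau})+F_s(\tau)$ is convex on $[0,1)$. It tends to $F_s(1)$ as $\tau\to1$, because $0\le g\le I_1$ and $I_1(\delta_s)=0$. As $F_s\ge0$, it follows that
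\[
g(P_{s,\tau})\le(1-\tau)g(P)+\tau F_s(1).
\]
On the other hand, $P=\sum_sP(s)P_{s,\tau}$. Since $I_1-g$ is concave and $I_1$ is smooth at~$P$,
\[
g(P)\le\sum_sP(s)g(P_{s,\tau})+O(\tau^2).
\]
Combine the two estimates, divide by $\tau$ and let $\tau\to0$. This yields $g(P)\le\sum_sP(s)F_s(1)$. Together with $SI\le g(P)$, we obtain the first inequality in~\eqref{eq:main}.

For the third, identify the dual space of $V$ with the functions $\ell$ on $\Scal$ that satisfy $\E\ell(S)=0$. Let $B_i$ be the compact convex set of the functions $\E[f(X_i)|S=\cdot\,]$ with $\E f(X_i)=0$ and $\E f(X_i)^2\le1$. By the Cauchy--Schwarz inequality, $|v|_{i,P}=\max_{\ell\in B_i}\langle v,\ell\rangle$. By \eqref{eq:norm}, a linear functional is dominated by $\|\cdot\|_P$ if and only if it is dominated by every $|\cdot|_{i,P}$, that is, if and only if it lies in $B:=\bigcap_iB_i$. The Hahn--Banach theorem now gives
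\begin{equation}\label{eq:dual}
\|v\|_P=\max_{\ell\in B}\langle v,\ell\rangle .
\end{equation}
Therefore $P(s)\|\delta_s-P\|_P^2=\max_{\ell\in B}P(s)\ell(s)^2\le\rho^2$ for each~$s$.

It remains to prove \eqref{eq:lower}. Let $\ell,f_1,\dots,f_k$ attain the maximum in~\eqref{eq:rho}. Since $\beta\ell(s)^2\le\rho^2\le1$, we can define a binary channel by
\[
P(Q=\pm1|s):=\tfrac12\big(1\pm\sqrt\beta\,\ell(s)\big).
\]
Let $p\in\Delta^\circ$ and $v\in V$. Under the input distribution $p$, the variable $f_i(X_i)$ has mean $\langle p,\ell\rangle$. Its second moment is at most $1/\beta$, because $p\le P/\beta$. By the Cauchy--Schwarz inequality,
\[
\langle v,\ell\rangle^2=\Big(\sum_x(vW_i)(x)\big(f_i(x)-\langle p,\ell\rangle\big)\Big)^2\le|v|^2_{i,p}\Big(\frac1\beta-\langle p,\ell\rangle^2\Big).
\]
Consequently,
\[
-\frac{d^2}{d\tau^2}I_Q(p+\tau v)\Big|_{\tau=0}=\frac{\beta\langle v,\ell\rangle^2}{1-\beta\langle p,\ell\rangle^2}\le|v|^2_{i,p}.
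\]
Thus $I_i-I_Q$ is concave for every $i$, and $Q$ is feasible. Under $P$, the variable $Q$ is uniform, and Pinsker's inequality gives $I(S;Q)\ge\frac\beta2\E\ell(S)^2=\frac\beta2\rho^2$.
\end{proof}

Let $L_i\subseteq\mathbb R^{\Scal}$ be the column space of $W_i$, that is, the space of all functions $\E[f(X_i)|S=\cdot\,]$. Let $L:=\bigcap_iL_i$. This space always contains the constants.

\begin{corollary}\label{cor:zero}
For finite $S,X_1,\dots,X_k$, the following are equivalent:
\begin{enumerate}
\item $SI(S;X_1,\dots,X_k)=0$ for every admissible measure.
\item Every common garbling of $W_1,\dots,W_k$ is independent of $S$.
\item $L$ contains only the constants.
\end{enumerate}
If $\sum_i\max\{0,|\Scal|-|\Xcal_i|\}\ge|\Scal|-1$, then they hold for Lebesgue almost every joint distribution.
\end{corollary}
\begin{proof}
1) implies 2), since $\Iln$ is admissible and $\IB\le\Iln$. Suppose that $\ell=W_1f_1=\dots=W_kf_k$ is not constant. For small $\varepsilon>0$, the rules $P(Q=1|X_i)=\frac12+\varepsilon f_i(X_i)$ then define a common garbling that depends on~$S$. So 2) implies 3). Finally, 3) gives $\rho=0$ and hence~1).

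For the last statement, discard the sources with $|\Xcal_i|\ge|\Scal|$. For the others, consider the linear system which requires all $W_if_i$ to be equal. It suffices that this system has only constant solutions. This is a rank condition, so it holds almost everywhere as soon as it holds once. By the assumption on the codimensions, there are subspaces $L_i$ of dimension $|\Xcal_i|$ that intersect exactly in the constants. Each of them has a basis of positive functions with sum one, which we take as the columns of~$W_i$.
\end{proof}

The same mechanism applies to a part of the target. If no common garbling says anything about this part, then all information about it is unique.

\begin{corollary}\label{cor:T}
Let $SI$ be admissible. Let $T$ be finite and independent of the sources given~$S$, and suppose that $\E[\ell(S)|T]$ is constant for all $\ell\in L$. Then $UI_i(S;X_1,\dots,X_k)\ge I(T;X_i)$ for all~$i$.
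\end{corollary}
\begin{proof}
By \eqref{eq:dual} and \eqref{eq:compare}, $\|v\|_p=0$ for all $v\in L^\perp$ and $p\in\Delta^\circ$. By Proposition~\ref{prop:convex}, $g$ is convex on $(P+L^\perp)\cap\Delta^\circ$. For $0<\kappa<1$, this set contains the distributions $p_T:=(1-\kappa)P_{S|T}+\kappa P$, whose mean is~$P$. Hence $SI\le g(P)\le\E g(p_T)\le\E I_i(p_T)$. As $\kappa\to0$, the right side tends to $I(S;X_i|T)=I(S;X_i)-I(T;X_i)$.
\end{proof}

For instance, let the sources be functions of~$S$. Then $L$ consists of the functions of their G\'acs--K\"orner common variable~$K$~\cite{GK}. Choosing $T$ independent of $K$ such that $(K,T)$ determines $S$, we obtain $SI\le H(S|T)\le H(K)$. The Williams--Beer axioms give the reverse inequality. For the particular measure~$\IB$ and the \textsc{Copy} target, this value was found in~\cite{Kol}.

\begin{corollary}\label{cor:nogo}
The restriction of an admissible measure to two sources is discontinuous, violates the identity axiom, and has $CI<0$ for some distribution. In particular, no nonnegative bivariate information decomposition extends to an admissible measure.
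\end{corollary}
\begin{proof}
Let $X_1,X_2$ be uniform bits that differ with probability $\varepsilon$, and let $S=(X_1,X_2)$. For $\varepsilon=0$, the axioms give $SI=\log2$. For $0<\varepsilon<\frac12$, no nonconstant function of $X_1$ is a function of $X_2$, and so $SI=0$ by Corollary~\ref{cor:zero}. In this case $I(X_1;X_2)>0$, and \eqref{eq:dec} and \eqref{eq:UI} give $CI=SI-I(X_1;X_2)<0$.
\end{proof}

Each of the main assumptions is needed. Without \textbf{(SA)}, the measure $C$ satisfies the identity axiom. Without \textbf{(LMU)}, the measure $\min_iI(S;X_i)$ is continuous. If the axioms are imposed only for $k\le2$, then $\oSI$ satisfies all of them.

\section{Examples}\label{sec:ex}

Table~\ref{tab} compares the largest admissible value with $I_{\min}$ and $\oSI$. In the \textsc{And} example, the two channels coincide, so $\Iln=I(S;X_1)$ and nothing is lost. In the two \textsc{Copy} examples, $\rho=0$.

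\begin{table}[h]
\centering
\caption{Shared information of two binary sources (in bits).}\label{tab}
\begin{tabular}{llccc}
\toprule
$(X_1,X_2)$ uniform on & $S$ & $I_{\min}$ & $\oSI$ & largest admissible value\\
\midrule
$\{00,01,10,11\}$ & \textsc{And} & 0.311 & 0.311 & 0.311\\
$\{00,01,10,11\}$ & \textsc{Copy} & 1 & 0 & 0\\
$\{00,01,10\}$ & \textsc{Copy} & 0.585 & 0.252 & 0\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} is also informative when $L$ is the whole space. Modify the last row as follows. Let $S$ be uniform on $\{1,2,3\}$. On an independent event of probability~$\kappa$, both sources report~$S$. Otherwise, $X_i$ reports only whether $S=i$, using separate output symbols. Every $v\in V$ can be written as $v(2)(\delta_2-\delta_3)+v(1)(\delta_1-\delta_3)$, and
\[
|\delta_2-\delta_3|^2_{1,P}=|\delta_1-\delta_3|^2_{2,P}=6\kappa .
\]
Hence $\|v\|_P^2\le6\kappa(|v(1)|+|v(2)|)^2$, and \eqref{eq:main} gives $SI\le44\kappa/9$ for every admissible measure. In contrast, $CI\ge0$ would require $SI\ge\frac13\log\frac{27}{16}$ for all~$\kappa$.

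Finally, $\Iln$ cannot be replaced by $\IB$ in \eqref{eq:intro}, although the two vanish together. Let $S$ be a uniform sign and $0<a<1$. Let $X_1$ equal $S$ with probability $a^2$ and be erased otherwise. Let $X_2$ be the output of a binary symmetric channel with $\E[SX_2]=a$. As functions of the input mean $\mu$, the two Fisher informations are $a^2/(1-\mu^2)$ and $a^2/(1-a^2\mu^2)$. Thus $W_1$ is less noisy than $W_2$, and $\Iln=I(S;X_2)\ge a^2/2$. For a common garbling~$Q$, the variable $R:=\E[S|Q]$ satisfies $\E|R|\le a^2$ and $|R|\le a$. Therefore $I(S;Q)\le\E R^2\le a^3$, and $\IB/\Iln\to0$ as $a\to0$.

\section{Conclusions}

Left monotonicity of unique information is a mild requirement for two sources. Together with superadditivity and the Williams--Beer axioms for arbitrarily many sources, it becomes very restrictive. Shared information is then bounded by a multiple of the less noisy redundancy, and it is positive only if the sources have an informative common garbling. The discontinuity of the measures based on channel orders therefore cannot be removed by a better construction with the same properties. A continuous measure that satisfies the Williams--Beer axioms for all $k$ must give up \textbf{(SA)} or \textbf{(LMU)}.

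Two questions remain open. We have determined the largest admissible value $g$ only up to a factor depending on~$P_S$, and we do not know whether $g=\Iln$. We also do not know the best bounds when the axioms are required only up to a fixed number of sources.

\section*{Appendix: The Maximum in Proposition~\ref{prop:g} Is Attained}

For systems $\mathsf Q=(S;(X_i)_i)$ and $\mathsf R=(S';(X'_j)_j)$, taken to be independent, let $\mathsf{QR}:=(SS';(X_iX'_j)_{i,j})$. Up to relabeling, systems form a commutative monoid under this product. A chain for $SS'$ is a chain for $S$ and for $S'$, and chains can be concatenated. Hence
\begin{equation}\label{eq:sandwich}
\max\{C(\mathsf Q),C(\mathsf R)\}\le C(\mathsf{QR})\le C(\mathsf Q)+C(\mathsf R).
\end{equation}
If $\mathsf Q$ has a single source $X$, then $C(\mathsf{QR})=I(S;X)+C(\mathsf R)$. Indeed, for any chain,
\[
I(T_l;XX_j'|T_{<l})=I(T_l;X|T_{<l})+I(T_l;X_j'|X,T_{<l}).
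\]
The first terms sum to $I(S;X)$, and $X,T_1,T_2,\dots$ is a chain for $S'$ whose first step costs nothing.

Let $\mathsf P$ be the given system. Every commutative monoid has a translation invariant mean $\mathfrak m$ on its bounded functions~\cite{Day}. Let $\operatorname{LIM}$ be a limit along a free ultrafilter on the positive integers, and define
\[
SI(\mathsf Q):=\mathfrak m_{\mathsf R}\Big[\operatorname{LIM}_n\frac1n\sum_{r=0}^{n-1}\big(C(\mathsf Q\mathsf P^r\mathsf R)-C(\mathsf P^r\mathsf R)\big)\Big].
\]
By \eqref{eq:sandwich}, the differences lie between $0$ and $C(\mathsf Q)$. As a function of $\mathsf Q$, each difference inherits \textbf{(S)}, \textbf{(M)} and \eqref{eq:step} from~$C$, and it satisfies \textbf{(SR)} by the preceding paragraph. These properties pass to~$SI$. The invariance of $\mathfrak m$ gives $SI(\mathsf{QQ}')=SI(\mathsf Q)+SI(\mathsf Q')$. The sources $X_iX_i'$ form a subfamily of the sources of $\mathsf{QQ}'$, so \textbf{(M)} yields \textbf{(SA)}. Thus $SI$ is admissible.

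For $\mathsf Q=\mathsf P$, the inner average equals $(C(\mathsf P^n\mathsf R)-C(\mathsf R))/n$. Since $C(\mathsf P^n)=C_n(P^{\otimes n})$, it tends to $g(P)$ by~\eqref{eq:sandwich}. Hence $SI(\mathsf P)=g(P)$.

\end{document}
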